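# Complete Decentralization of LQG Control for Wave Networks: Exact Conditions and Communication Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear quadratic Gaussian (LQG) control of a connected oscillator network is studied, with an actuator and a noisy position sensor at every site. McCurdy and Jensen showed that on a uniform undamped ring the optimal gains are diagonal for specially tuned parameters. Here necessary and sufficient conditions are obtained for arbitrary coupling, on-site damping, position and velocity weights, and sensor noise covariance, provided the control weight and disturbance covariance are diagonal. On the ring, tuning is shown to be asymptotically unnecessary. For any fixed positive Sobolev-like weights and $n$ mesh points, the optimal cost has order $n$, and explicit diagonal gains exceed it by $O(1)$. Their estimator uses nearest-neighbor communication. Without it, the best cost of finite-dimensional linear time-invariant control on the undamped ring has order exactly $n^{3/2}$. A state-feedback extension to nonlinear coupling is also given.

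## I. Introduction

An optimal controller for a large network generally needs information from every site. Its gains often decay with distance [1], so that truncating them costs little [2]. In special cases the gains are exactly diagonal. We determine when this happens for wave dynamics, and what diagonal gains can achieve when it does not.

Our starting point is the theorem of McCurdy and Jensen [3]. It gives a sufficient condition for the linear quadratic regulator (LQR) and Kalman filter (KF) gains to be diagonal for the discretized wave equation on a circle. The plant is uniform and undamped, and the parameters must satisfy exact equalities. Related results for spatially invariant PDEs appear in [4], [5]. McCurdy, Collins and Jensen [6] later characterized diagonal LQR gains for circulant systems, gave sufficient conditions for two-site systems, and applied both to second-order dynamics. They leave open a general characterization, robustness, and a rigorous relation between locality and performance. Closed-form optimal controllers for particular weights are also known for mechanical systems [7] and passive reciprocal networks [8].

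Our main result characterizes diagonal LQG gains on any connected, fully actuated wave network with position sensors and on-site damping. The control weight and disturbance covariance are diagonal, and the other weights are arbitrary positive definite matrices. No spatial invariance is assumed. Reciprocal coupling and a Sobolev-like sensor noise model, which are hypotheses in [3], turn out to be necessary.

We also strengthen the result of [3] on its own ring. Fix any positive values of the physical parameters in its Sobolev-like formulation and refine the mesh. Then diagonal gains are optimal up to a factor $1+O(1/n)$. In contrast, the best finite-dimensional linear time-invariant (LTI) controllers with no communication lose a factor of order exactly $\sqrt n$.

Sections II and III give notation and the problem. Section IV treats the two gains separately. Section V contains the three LQG theorems, and Section VI extends the regulator condition to nonlinear forces. Longer proofs are in the Appendix.

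## II. Notation and Mathematical Preliminaries

We write $X\succ0$ when $X$ is symmetric and positive definite. The Euclidean and Frobenius norms are $|\cdot|$ and $\|\cdot\|_F$. For a stable scalar transfer function, $\|f\|_2^2=\frac1{2\pi}\int_{\mathbb R}|f(i\omega)|^2d\omega$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide positive constants that depend only on the fixed scalar parameters of the problem.

The *graph* of $S\in\mathbb R^{n\times n}$ joins $i\ne j$ if $S_{ij}\neq0$ or $S_{ji}\ne0$. We call $S$ *reciprocal* if $MS$ is symmetric for some diagonal $M\succ0$, called a *mass matrix*. On each edge $M_{ii}/M_{jj}=S_{ji}/S_{ij}$, so $M$ is unique up to scale when the graph is connected.

Following [3], an LQG controller is *completely decentralized* if all blocks of its LQR and KF gains are diagonal. Its estimator still exchanges position estimates along the edges of the graph. We call a controller *communication-free* if its transfer matrix from measurements to controls is diagonal.

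## III. Linear Quadratic Gaussian Control for Wave Networks

Consider
$$\ddot p+D\dot p+Sp=u+d,\qquad y=p+m. \tag{1}$$
Here $S$ is any real matrix with a connected graph, and $D\succeq0$ is diagonal. Unequal masses are included by dividing each equation of motion by its mass. The signals $d,m$ are independent Gaussian white noises with intensities $W,V\succ0$. With $v=\dot p$, the cost is
$$J=\lim_{t\to\infty}\mathbb E\,[\,p^TQ_1p+v^TQ_2v+u^TRu\,],\qquad Q_1,Q_2,R\succ0. \tag{2}$$
Throughout, $R$ and $W$ are diagonal. Controllers for (1) are finite-dimensional, LTI, strictly proper and internally stabilizing. (Direct feedthrough of white noise would make $J$ infinite.)

Set
$$A=\begin{bmatrix}0&I\\-S&-D\end{bmatrix},\quad B=\begin{bmatrix}0\\I\end{bmatrix},\quad C=\begin{bmatrix}I&0\end{bmatrix}.$$
We use the following standard facts [9]. Since $(A,B)$ is controllable and $(C,A)$ is observable, each of the equations
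$$A^TX+XA-XBR^{-1}B^TX+\operatorname{diag}(Q_1,Q_2)=0, \tag{3}$$
$$A\Sigma+\Sigma A^T-\Sigma C^TV^{-1}C\Sigma+BWB^T=0 \tag{4}$$
has a unique positive definite solution, which is also its unique symmetric stabilizing solution. The optimal controller is
$$\dot{\tilde x}=A\tilde x+Bu+L(y-C\tilde x),\qquad u=-K\tilde x, \tag{5}$$
where
$$K=\begin{bmatrix}K_1&K_2\end{bmatrix}=R^{-1}B^TX,\qquad L=\begin{bmatrix}L_1\\L_2\end{bmatrix}=\Sigma C^TV^{-1}.$$
Its cost is
$$J_*=\operatorname{tr}(B^TXBW)+\operatorname{tr}(RK\Sigma K^T). \tag{6}$$
Finally, by the Youla parametrization, the achievable closed-loop maps from $(d,m)$ to $(p,v,u)$ form an affine space.

## IV. Conditions for Diagonal Gains

The matrices in (1) and (2) need not commute, so the Fourier method of [3], [6] is unavailable. We work with the blocks of (3) and (4).

### A. Linear Quadratic Regulator

**Lemma 1.** *Diagonal matrices $K_1,K_2$ form the optimal LQR gain if and only if $K_2\succ0$, the matrix $RK_2(S+K_1)$ is symmetric and positive definite, and*
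$$Q_1=S^TRK_1+K_1RS+RK_1^2,\qquad Q_2=R(K_2^2+2DK_2-2K_1). \tag{7}$$

*Proof.* See Appendix A. ∎

Sufficiency rests on an energy-type Riccati solution, in the spirit of Hanks and Skelton [7]. The converse shows that $RK_2$ must be a mass matrix, so one scalar determines all $n$ velocity gains.

### B. Estimation via Kalman Filter

Since $V$ may be dense, the filter result is not the dual of Lemma 1.

**Lemma 2.** *The optimal KF gains $L_1,L_2$ are diagonal if and only if $S$ has a mass matrix $M$ and there are $\sigma,\theta>0$ such that*
$$W=2\theta(D+\sigma I)M^{-1},\qquad V^{-1}=\frac{2\sigma}{\theta}M(S+\sigma D+\sigma^2I). \tag{8}$$
*In that case $L_1=2\sigma I$ and $L_2=2\sigma^2I$.*

*Proof.* See Appendix B. ∎

Thus $V^{-1}$ must be a particular combination of the physical stiffness $MS$, damping $MD$ and mass $M$. For a given plant, at most a two-parameter family of noise models gives diagonal gains, and these gains are equal at all sites.

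## V. LQG Locality and Performance Analysis

### A. Exact decentralization

**Theorem 1.** *For the problem of Section III, the optimal LQG controller is completely decentralized if and only if all of the following hold:*

1. *$S$ is reciprocal, with mass matrix $M$.*
2. *Equation (7) holds with $K_2=aR^{-1}M$ for some $a>0$ and some diagonal $K_1$ satisfying $M(S+K_1)\succ0$.*
3. *Equation (8) holds for some $\sigma,\theta>0$.*

*The optimal gains are then $K_1$, $K_2$, $L_1=2\sigma I$ and $L_2=2\sigma^2I$.*

*Proof.* Combine Lemmas 1 and 2. The mass matrices that they produce are proportional because the graph is connected. ∎

These conditions can be met on every network with symmetric stiffness $MS\succeq0$, for any $D$ and $R$. Choose $K_1=bR^{-1}M$ with $b>0$. Then
$$Q_1=2bMS+b^2M^2R^{-1},\qquad Q_2=a^2M^2R^{-1}+2aMD-2bM,$$
and both are positive definite for large $a$. Any $\sigma,\theta>0$ may be used in (8). This covers unequal masses, springs and dampers, with fixed or free boundaries, on any connected graph.

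The nondimensional ring of [3], after rescaling its measurement, has
$$D=0,\quad R=\Pi_3^{-2}I,\quad Q_1=I+\Pi_1S,\quad Q_2=\Pi_2I,\quad W=I,\quad V^{-1}=\Pi_4^2(I+\Pi_1S).$$
There $S=-\mathbb D^2$, where $\mathbb D^2$ is the periodic second-difference matrix. The optimal gains are circulant, so diagonal blocks are scalar. Theorem 1 reduces to $\Pi_1\Pi_3=\Pi_1\Pi_4=2$, which recovers the theorem of [3].

### B. Decentralization without tuning

Theorem 1 shows that exact decentralization requires tuning. To bound the loss without it, we use the Kantorovich argument familiar from the efficiency of least squares [10].

Write $\mathcal Q=\operatorname{diag}(Q_1,Q_2,R)$ and $\mathcal W=\operatorname{diag}(W,V)$. For a matrix with positive eigenvalues, let $\operatorname{cond}$ be the ratio of the largest to the smallest.

**Lemma 3.** *Suppose a controller is optimal for $(\mathcal Q_0,\mathcal W_0)$. Its cost $J$ under $(\mathcal Q,\mathcal W)$ satisfies*
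$$J-J_*\le\frac{(\kappa-1)^2}{4\kappa}J_*,\qquad \kappa=\operatorname{cond}(\mathcal Q_0^{-1}\mathcal Q)\operatorname{cond}(\mathcal W_0^{-1}\mathcal W).$$

*Proof.* See Appendix C. ∎

In particular, small relative errors in the weights of Theorem 1 cause only a second-order loss, uniformly over networks.

Now let $S\succeq0$ be symmetric, with eigenvalues $\lambda_0,\dots,\lambda_{n-1}$. Take
$$D=\delta I,\quad R=W=I,\quad Q_1=q_1I+\alpha S,\quad Q_2=q_2I,\quad V^{-1}=\nu I+\beta S, \tag{9}$$
where $\delta\ge0$ and $q_1,q_2,\alpha,\nu,\beta>0$ are arbitrary. Let $J_{\rm diag}$ be the cost of (5) when the four gain blocks are $I$ multiplied by
$$k_1=\frac\alpha2,\quad k_2=\sqrt{\delta^2+q_2+\alpha}-\delta,\quad l_1=\sqrt{\delta^2+\beta}-\delta,\quad l_2=\frac{l_1^2}{2}. \tag{10}$$

The main example is the ring with fixed wave speed $c$ and circumference $h$:
$$S=-(cn/h)^2\,\mathbb D^2,\qquad \lambda_k=(2cn/h)^2\sin^2(\pi k/n). \tag{11}$$
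With $\delta=0$, (9) and (11) include every choice of positive physical parameters in the Sobolev-like problem of [3], up to a constant factor in the cost.

**Theorem 2.** *Under (9), the diagonal gains (10) are stabilizing, and*
$$J_*\asymp n,\qquad 0\le J_{\rm diag}-J_*\lesssim\sum_k(1+\lambda_k)^{-2},$$
*with constants independent of $n$ and $S$. In particular, on the ring (11),*
$$J_{\rm diag}=J_*+O(1),\qquad J_{\rm diag}/J_*=1+O(1/n).$$

*Proof.* Put $\sigma=l_1/2$ and $\theta=1/(2\delta+2\sigma)$, so that $\beta=4\sigma(\sigma+\delta)$. By Theorem 1, the gains (10) are optimal, and hence stabilizing, for the tuned problem in which $q_1$ and $\nu$ are replaced by $\alpha^2/4$ and $\beta^2/4$.

An orthogonal diagonalization of $S$ splits both problems into $n$ single-site problems. By (6) and the covariance (16) in Appendix B, the tuned optimal cost of mode $\lambda$ is
$$k_2+\theta k_2^2+\frac{\theta(k_1+\sigma k_2)^2}{\lambda+\beta/4}\asymp1.$$
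The true and tuned problems for this mode differ only through the ratios
$$\frac{q_1+\alpha\lambda}{\alpha^2/4+\alpha\lambda},\qquad \frac{\beta^2/4+\beta\lambda}{\nu+\beta\lambda}.$$
Both are bounded above and away from zero, uniformly in $\lambda\geq0$. Hence the true optimal cost of each mode is also $\asymp1$, and $J_*\asymp n$.

Both ratios equal $1+O((1+\lambda)^{-1})$. Lemma 3, applied to this mode alone, bounds its excess cost by $O((1+\lambda)^{-2})$. Summing gives the general bound. On the ring, $\lambda_k\ge(4c/h)^2\min(k,n-k)^2$, so the sum is bounded in $n$. ∎

The sum is also bounded for uniform grids on a fixed torus of dimension two or three.

### C. The cost of removing communication

The controller in Theorem 2 uses one hop of communication to compute $S\tilde p$. The next result gives the exact order of the loss when that hop is removed. Let $J_{\rm free}$ be the infimum of $J$ over communication-free controllers. These may have any finite order and may differ from site to site.

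**Theorem 3.** *Consider the undamped ring, given by (9) and (11) with $\delta=0$ and all other scalar parameters fixed and positive. For finite-dimensional LTI controllers and all sufficiently large $n$,*
$$J_{\rm free}\asymp n^{3/2},\qquad\text{and hence}\qquad J_{\rm free}/J_*\asymp\sqrt n .$$

*Proof.* See Appendices D and E. ∎

The physical reason is that damping short waves requires high gain at high temporal frequencies. Without communication, that gain also acts on the spatially constant part of the sensor noise, which is the strongest part. One hop of communication lets the controller distinguish the two.

## VI. Regulation of Nonlinear Wave Networks

We finally consider noise-free state feedback for
$$\ddot p+D\dot p+F(p)=u,\qquad \int_0^\infty\big(\ell(p)+v^TQ_2v+u^TRu\big)\,dt. \tag{12}$$
Here $F,\ell$ are $C^1$, $F(0)=0$ and $\ell\ge\ell(0)=0$. The matrices $D\succeq0$ and $Q_2,R\succ0$ are diagonal. The cost is minimized over piecewise continuous controls that drive the state to zero. We assume every site is coupled: for each $i$ and each value of $p_i$, the force $F_i$ is not constant in the other coordinates.

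**Theorem 4.** *Let $u_i=-k_i(p_i,v_i)$ be a $C^1$ feedback that makes the origin globally asymptotically stable, with a Hurwitz linearization. It is optimal for (12) from every initial state if and only if $k=K_1p+K_2v$ for constant diagonal $K_1,K_2$, the field $RK_2F$ is a gradient, and*
$$\ell(p)=2p^TRK_1F(p)+p^TRK_1^2p,\qquad Q_2=R(K_2^2+2DK_2-2K_1). \tag{13}$$

*Proof.* See Appendix F. ∎

Sufficiency is an inverse optimality calculation of the classical kind [11]. Necessity shows that such a feedback can be optimal only if it is linear.

For example, let $F=M^{-1}\nabla E$, where $E$ is a convex $C^2$ potential with minimum $E(0)=0$. Use $K_1,K_2,Q_2$ as chosen after Theorem 1. LaSalle's principle applied to $E+\frac12p^TMK_1p+\frac12v^TMv$ gives global asymptotic stability, and the linearization has positive definite stiffness and damping. These gains are therefore optimal for
$$\ell(p)=2b\,p^T\nabla E(p)+b^2p^TM^2R^{-1}p.$$
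For homogeneous $E$, as with Hertzian contacts or quartic spring potentials, the first term is a multiple of the potential energy.

## VII. Conclusion

We characterized complete decentralization of LQG control for connected wave networks with on-site damping and diagonal $R$ and $W$. On the undamped ring with fixed positive Sobolev-like weights, diagonal gains lose only a bounded amount without tuning, while removing communication altogether costs LTI controllers a factor of order $\sqrt n$. Our nonlinear result covers state feedback only. We do not know whether nonlinear or time-varying controllers can beat the rate in Theorem 3.

## Appendix

### A. Proof of Lemma 1

For diagonal $K_1,K_2$, a symmetric $X$ with $B^TX=RK$ has the form
$$X=\begin{bmatrix}X_1&RK_1\\RK_1&RK_2\end{bmatrix}.$$
The diagonal blocks of (3) are (7). The lower-left block is
$$X_1=RK_2S+RK_1(D+K_2). \tag{14}$$
If $K$ is optimal, then $X\succ0$ gives $K_2\succ0$. Symmetry of $X_1$ shows that $M=RK_2$ is a mass matrix.

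Whenever $M=RK_2$ is a mass matrix, the closed loop
$$M\ddot p+M(D+K_2)\dot p+M(S+K_1)p=0$$
is asymptotically stable exactly when $M(S+K_1)\succ0$. One direction follows from decay of the mechanical energy. For the other, if $M(S+K_1)\not\succ0$, the least eigenvalue of $s^2M+sM(D+K_2)+M(S+K_1)$ vanishes at some $s\ge0$. This proves necessity.

Conversely, under the stated conditions, (14) defines a symmetric stabilizing solution of (3). ∎

### B. Proof of Lemma 2

Write $\Sigma=\begin{bmatrix}G&N\\N^T&P\end{bmatrix}$. With $L_1=GV^{-1}$ and $L_2=N^TV^{-1}$, equation (4) reads
$$\begin{aligned}N+N^T&=L_1VL_1^T,\\ P&=SG+DN^T+L_2G,\\ W&=SN+N^TS^T+DP+PD+L_2N.\end{aligned} \tag{15}$$

Suppose $L_1=2\Lambda$ and $L_2$ are diagonal. Since $G=2\Lambda V$ is symmetric and positive definite, $\Lambda\succ0$ and $\Lambda$ commutes with $V$ and $G$. The diagonal entries of the first equation give $L_2=2\Lambda^2$. Hence $N=N^T=\Lambda G$.

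Define $Z=S+D\Lambda+\Lambda^2$ and $Y=ZG$. The second equation becomes $P=Y+\Lambda^2G$, so $Y$ is symmetric. The third becomes
$$W=ZG\Lambda+\Lambda GZ^T+DY+YD=(D+\Lambda)Y+Y(D+\Lambda).$$
Both $W$ and $D+\Lambda$ are diagonal and positive definite. Reading this equation entrywise shows that $Y$ is too.

Put $M=Y^{-1}$. Then $MZ=G^{-1}$ is symmetric, so $M$ is a mass matrix. Moreover, $\Lambda$ commutes with $MZ$, whose graph is that of $S$. Thus $\Lambda_{ii}=\Lambda_{jj}$ on every edge, and $\Lambda=\sigma I$. This gives (8) with $\theta=1$. Rescaling $M$ only rescales $\theta$.

Conversely, assume (8). Set $G=2\sigma V$, so that $(S+\sigma D+\sigma^2I)G=\theta M^{-1}$, and let
$$\Sigma=\begin{bmatrix}G&\sigma G\\\sigma G&\theta M^{-1}+\sigma^2G\end{bmatrix}. \tag{16}$$
Its Schur complement is $\theta M^{-1}$, so $\Sigma\succ0$. It satisfies (15) with $L_1=2\sigma I$ and $L_2=2\sigma^2I$. ∎

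### C. Proof of Lemma 3

On real-rational, stable, strictly proper maps, define
$$\langle\Phi,\Psi\rangle=\frac1{2\pi}\operatorname{Re}\int_{\mathbb R}\operatorname{tr}(\Phi^*\mathcal Q\Psi\mathcal W)\,d\omega .$$
Define $\langle\cdot,\cdot\rangle_0$ in the same way from $(\mathcal Q_0,\mathcal W_0)$. The two costs are the squared norms of the closed-loop map. We have $c_1\|\cdot\|^2\le\|\cdot\|_0^2\le c_2\|\cdot\|^2$ with $c_2/c_1=\kappa$. Therefore the symmetric form
$$\mathcal B=\langle\cdot,\cdot\rangle-\frac{2}{c_1+c_2}\langle\cdot,\cdot\rangle_0$$
has norm at most $\rho=(\kappa-1)/(\kappa+1)$ with respect to $\|\cdot\|$.

Let $\Phi_0,\Phi_*$ be the two optimal maps, and put $\Delta=\Phi_0-\Phi_*$. Optimality over an affine space gives $\langle\Phi_0,\Delta\rangle_0=\langle\Phi_*,\Delta\rangle=0$. Hence
$$\|\Delta\|^2=\langle\Phi_0,\Delta\rangle=\mathcal B(\Phi_0,\Delta)\le\rho\|\Phi_0\|\|\Delta\|.$$
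Thus $J-J_*=\|\Delta\|^2\le\rho^2J$, which rearranges to the claim. ∎

### D. Proof of Theorem 3: lower bound

Rescaling time and $p$ preserves the family (9), up to a constant factor in $J$. In this subsection and the next we may therefore assume
$$\lambda_k=\omega_k^2,\qquad\omega_k=(n/\pi)\sin(\pi k/n).$$
Let $f_0=n^{-1/2}(1,\dots,1)^T$ and $E_k=\operatorname{diag}(e^{2\pi ijk/n})_j$. Then $f_k=E_kf_0$ is a unit eigenvector of $S$ with eigenvalue $\omega_k^2$.

Take a controller $u=-\Gamma(s)y$ with $\Gamma$ diagonal, and define
$$H=(s^2I+S+\Gamma)^{-1},\qquad U=\Gamma-\Gamma H\Gamma .$$
Both equal their transposes. The closed loop is
$$p=Hd-H\Gamma m,\qquad u=-\Gamma Hd-Um.$$
Since $V\succeq\nu^{-1}f_0f_0^T$, the velocity and control costs give
$$\int_0^\infty\Big(\omega^2\|H\|_F^2+\|\Gamma H\|_F^2+\omega^2|H\Gamma f_0|^2+|Uf_0|^2\Big)d\omega\lesssim J. \tag{17}$$

Because $\Gamma$ is diagonal, it commutes with $E_k^*$. Therefore
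$$f_k^*\Gamma=f_0^T(U+\Gamma H\Gamma)E_k^*=(Uf_0)^TE_k^*+(H\Gamma f_0)^TE_k^*\Gamma .$$
At $s=i\omega$, the definition of $H$ gives $1=(\omega_k^2-\omega^2)f_k^*Hf_k+f_k^*\Gamma Hf_k$. Combining the two identities,
$$1\le|\omega_k^2-\omega^2|\,\|H\|_F+|Uf_0|\,\|H\|_F+|H\Gamma f_0|\,\|\Gamma H\|_F. \tag{18}$$

Consider the $N\asymp n$ integers with $n/8\le k\le n/4-1$. For these, $\omega_k\asymp n$ and $\omega_{k+1}-\omega_k\ge\cos(\pi/4)$. If $0<\eta\le1/2$, the intervals $[\omega_k,\omega_k+\eta]$ are disjoint. On each of them $|\omega_k^2-\omega^2|\le2\eta\omega$.

Integrate (18) over their union. By Cauchy–Schwarz and (17),
$$N\eta\le C_0\big(\eta\sqrt{N\eta J}+J/n\big),$$
where $C_0$ is independent of $n$, $\eta$ and $\Gamma$.

Choose $\eta=\varepsilon N/J$. Since $J\ge J_*\gtrsim n$, a small fixed $\varepsilon$ ensures both $\eta\le1/2$ and $C_0\sqrt\varepsilon\le1/2$. The first term on the right is then at most $N\eta/2$. Thus $\varepsilon N^2/J\le2C_0J/n$, and $J\gtrsim n^{3/2}$. ∎

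### E. Proof of Theorem 3: upper bound

We place the same bank of resonators at every site, an idea from resonant vibration control [12].

*Step 1: the controller.* Set $\gamma=n^{-1/2}$ and $\Omega=n^{3/2}$. Let $\mu_1,\dots,\mu_N$ be the distinct values of $\sqrt{1+\omega_k^2}$, so that $N\le n$ and $1\le\mu_j\le n$. Define
$$\xi_j=\frac{s}{s^2+\mu_j^2},\qquad \zeta=\gamma\sum_j\xi_j,\qquad z=\frac{\gamma\zeta}{1+\zeta},\qquad z_1=(1+\gamma^2N)\frac{\Omega-s}{(s+\Omega)^2}.$$
For $\operatorname{Re}s>0$ we have $\operatorname{Re}\zeta>0$, and so $\operatorname{Re}z>0$. On the imaginary axis $\zeta$ is imaginary or infinite, so
$$|z|\le\gamma,\qquad \operatorname{Re}z=|z|^2/\gamma,\qquad z(\pm i\mu_j)=\gamma. \tag{19}$$
Use $\Gamma=gI$, where
$$g=1+sz+sz_1=(sz-\gamma^2N)+(1+\gamma^2N)\frac{3\Omega s+\Omega^2}{(s+\Omega)^2}. \tag{20}$$

Write $\zeta=b^T(sI-A_0)^{-1}b$. Here $A_0$ is block diagonal with blocks $\begin{bmatrix}0&\mu_j\\-\mu_j&0\end{bmatrix}$, and $b=\sqrt\gamma\,(0,1,\dots,0,1)^T$. This pair is controllable. The matrix $A_1=A_0-bb^T$ satisfies $A_1+A_1^T=-2bb^T$, so it is Hurwitz and $(A_1,b)$ has controllability Gramian $I/2$. Consequently
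$$\|w^T(sI-A_1)^{-1}b\|_2^2=|w|^2/2\quad\text{for every real }w.$$
Also $(sI-A_1)^{-1}b=(sI-A_0)^{-1}b/(1+\zeta)$. Taking $w=\gamma^{-1/2}e_{2j}$ and then $w=\gamma A_1^Tb$ gives
$$\Big\|\frac{\xi_j}{1+\zeta}\Big\|_2^2=\frac1{2\gamma},\qquad \|sz-\gamma^2N\|_2^2=\frac{\gamma^2}{2}\Big(\gamma\sum_j\mu_j^2+\gamma^3N^3\Big)\lesssim n^{3/2}. \tag{21}$$
The last term in (20) has squared norm $O(\Omega)$. Thus $g$ is stable and strictly proper, with
$$\|g\|_2^2\lesssim n^{3/2},\qquad |g(i\omega)|\le3+|\omega|. \tag{22}$$

*Step 2: one mode without $z_1$.* Fix $\mu=\mu_j$ and $\xi=\xi_j$. Let $H_0=(s^2+\mu^2+sz)^{-1}$, so that $sH_0=(\xi^{-1}+z)^{-1}$.

The function $\xi^{-1}+z$ has positive real part for $\operatorname{Re}s>0$. A zero at $i\omega\neq0$ would force $z=0$ and $\omega=\pm\mu$, contradicting (19). Since also $H_0(0)=\mu^{-2}$, the function $H_0$ is stable. We claim that
$$\|sH_0\|_2^2=1/\gamma. \tag{23}$$

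Put $\varphi=sH_0/(1+\zeta)$ and $\varphi_0=\xi/(1+\zeta)$. On the axis, (19) gives
$$|sH_0|^2=|\varphi|^2+|\zeta\varphi|^2=|\varphi|^2+\gamma^{-1}\operatorname{Re}(sH_0).$$
Since $sH_0$ is stable and asymptotic to $1/s$, we have $\frac1{2\pi}\int\operatorname{Re}(sH_0)\,d\omega=1/2$.

Next, $1/\varphi=1/\varphi_0+\gamma\zeta$. At almost every point of the axis, both reciprocals have real part equal to the real number $\zeta/\xi$. Hence
$$|\varphi|^2-|\varphi_0|^2=\frac{\xi}{\zeta}\operatorname{Re}(\varphi-\varphi_0)=-\gamma\operatorname{Re}(\xi\varphi\varphi_0)=-\gamma\operatorname{Re}(sH_0\varphi_0^2).$$
The function $sH_0\varphi_0^2$ is stable and $O(s^{-3})$, so its integral along the axis vanishes. By (21), $\|\varphi\|_2^2=1/(2\gamma)$. This proves (23).

*Step 3: restoring $z_1$.* For $0\le t\le1$, let $H_t=(s^2+\mu^2+sz+tsz_1)^{-1}$. For large $n$ we claim that
$$|H_t(i\omega)|\le2|H_0(i\omega)|\quad\text{for all }\omega. \tag{24}$$
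This is clear at $\omega=0$. Otherwise put $w=\xi^{-1}+z$, so that $\operatorname{Re}w\ge0$. It suffices to show $|w+tz_1|\ge|w|/2$.

If $|\omega|\le\Omega/3$, then $|\arg z_1|\le3\arctan(1/3)<\pi/3$. The angle between $w$ and $z_1$ is at most $5\pi/6$, which gives the inequality. If $|\omega|\ge\Omega/3\ge2n$, then $|w|\ge\frac34|\omega|-1\ge2|z_1|$, which also gives it.

The characteristic polynomial $H_t^{-1}(s)\det(sI-A_1)(s+\Omega)^2$ is monic of fixed degree, and it is Hurwitz at $t=0$. By (24) it never has an imaginary root. It is therefore Hurwitz at $t=1$. Since $H_1^{-1}=s^2+\omega_k^2+g$ for each mode with $1+\omega_k^2=\mu^2$, the controller is internally stabilizing.

*Step 4: the cost.* Let $\psi(\omega)=(\mu^2+\omega^2)|H_1(i\omega)|^2$. Since $|z|\le1\le\mu$, we have $|H_0|\le4/\mu^2$ for $|\omega|\le\mu/2$, and $|H_0|\le4/\omega^2$ for $|\omega|\ge2\mu$. With (23) and (24), this gives
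$$\int_{\mathbb R}\psi\,d\omega\lesssim1/\gamma,\qquad \psi(\omega)\lesssim1\ \text{ for }|\omega|\ge2\mu .$$

In this mode,
$$p=H_1d-gH_1m,\qquad u=-gH_1d-g(1-gH_1)m.$$
The sensor noise intensity is $\lesssim\mu^{-2}$, and $|gH_1|^2\lesssim\psi$ by (22). The cost of the mode is therefore
$$J_k\lesssim\int_{\mathbb R}\big[\psi+\mu^{-2}|g|^2(1+\psi)\big]d\omega\lesssim\frac1\gamma+\frac{\|g\|_2^2}{\mu^2}.$$
The second inequality uses $\mu^{-2}|g|^2\lesssim1$ for $|\omega|\le2\mu$, and $\psi\lesssim1$ elsewhere. Finally, $\sum_k(1+\omega_k^2)^{-1}\lesssim1$, so
$$J\lesssim n/\gamma+\|g\|_2^2\lesssim n^{3/2}.\qquad∎$$

### F. Proof of Theorem 4

*Sufficiency.* Let $\nabla U=RK_2F$ with $U(0)=0$, and set
$$\mathcal V=2U(p)+p^TRK_1(D+K_2)p+2p^TRK_1v+v^TRK_2v.$$
Along any trajectory, (13) gives
$$\dot{\mathcal V}+\ell+v^TQ_2v+u^TRu=(u+k)^TR(u+k).$$
Integrating shows that every admissible control costs at least the initial value of $\mathcal V$, with equality for $u=-k$.

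*Necessity.* Let $\mathcal V$ be the closed-loop cost as a function of the initial state. By the stability hypothesis, trajectories and their derivatives with respect to the initial state decay exponentially, uniformly on compact sets. Differentiation under the integral shows that $\mathcal V\in C^1$.

Apply a constant control $u$ for a short time, and the optimal feedback afterward. Letting that time tend to zero gives
$$v^T\nabla_p\mathcal V+(u-Dv-F)^T\nabla_v\mathcal V+\ell+v^TQ_2v+u^TRu\ge0,$$
with equality at $u=-k$. Writing $g=Rk$, we obtain $\nabla_v\mathcal V=2g$. Hence
$$\mathcal V=\mathcal V_0(p)+2\sum_i\int_0^{v_i}g_i(p_i,t)\,dt$$
for some $\mathcal V_0\in C^1$, and
$$v^T\nabla_p\mathcal V-2g^T(Dv+F)-g^TR^{-1}g+\ell+v^TQ_2v=0. \tag{25}$$

Subtract (25) at $v=0$ from (25) at $v=te_i$. This shows that
$$t\,\partial_i\mathcal V_0(p)-2\,[g_i(p_i,t)-g_i(p_i,0)]\,F_i(p)$$
depends only on $(p_i,t)$. Compare two positions with the same $p_i$ and different values of $F_i$. It follows that $g_i(p_i,t)=a_i(p_i)t+b_i(p_i)$, with $a_i,b_i\in C^1$.

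At $v=te_i$, equation (25) is now a polynomial in $t$. Its coefficients of degree three, two, one and zero give
$$\begin{aligned}a_i'&=0,\\ 2b_i'&=a_i^2/R_{ii}+2a_iD_{ii}-(Q_2)_{ii},\\ \partial_i\mathcal V_0&=2a_iF_i+2b_i(D_{ii}+a_i/R_{ii}),\\ \ell&=\sum_j\big(2b_jF_j+b_j^2/R_{jj}\big).\end{aligned}$$
The origin is an equilibrium, so $b_i(0)=0$. Thus $a_i$ is constant and $b_i$ is linear, which gives $k=K_1p+K_2v$. The third line shows that $RK_2F$ is a gradient. The second and fourth lines are (13). ∎
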